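# Inventory and Assortment Optimization with Ordering Costs: Tight Black-Box Guarantees under Substitutable Choice

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the stocking problem of Mahajan and van Ryzin. A seller pays for each unit ordered before a season, customers arrive sequentially and substitute among the products in stock, and the objective is expected profit. Recent reductions to static assortment optimization treat revenue under a capacity constraint. For profit under general choice, earlier guarantees are additive. We prove multiplicative ones.

Let $\kappa<1$ be the largest cost-to-price ratio, and let the choice model be substitutable. Our algorithm makes one call to an $\alpha$-approximation for static assortment optimization with fixed product costs. If the number of arrivals is log-concave, which includes the deterministic case, it earns at least $\alpha(1-\sqrt\kappa)$ times the profit of the optimal adaptive policy. For Poisson arrivals we obtain an explicit larger factor, about $0.44\alpha$ at $\kappa=1/2$ and $0.84\alpha$ at $\kappa=1/20$.

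For every $\alpha$ and $\kappa$, both factors are exactly optimal among algorithms that access the choice model through polynomially many oracle calls and probability evaluations. This holds even against the best inventory without assortment control. When cost ratios are equal, we determine the optimal factor for every mixed Poisson family. We also give guarantees for increasing-failure-rate arrivals, for personalization with i.i.d. types, and for ordering costs combined with a capacity constraint.

## 1. Introduction

A retailer who buys stock for a season pays for every unit, whether or not it sells. When customers substitute after stockouts, the chance that a unit sells depends on all the other stocking decisions. Maximizing expected profit in this setting is the problem of Mahajan and van Ryzin (2001).

Most approximation algorithms address a variant in which stock is free and the total number of units is capped. For that variant, Fu et al. (2026) and Feldman, Huang and Zhang (2026) reduce the dynamic problem to static assortment optimization, under substitutable choice and increasing-failure-rate (IFR) arrivals. Akchen et al. (2026) remark that, to their knowledge, the first of these reductions cannot accommodate ordering costs.

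The obstacle is that profit is a difference. A constant fraction of the optimal revenue need not cover the cost of the stock. The fluid relaxation behind both reductions also fails as a benchmark, because it can promise a positive profit when every nonzero inventory loses money.

We replace the fluid relaxation by an exact identity. Each product has a *break-even purchase probability*, at which one stocked unit earns zero expected profit. Under every policy, the ordering cost is equivalent to charging this probability on each unit on hand in each period, with suitable weights on the periods. The dynamic problem is therefore bounded by a static problem with fixed product costs. Our algorithm solves that problem once and orders a newsvendor quantity of each selected product.

**Related work on profit maximization.** Newsvendor quantities for a fixed assortment go back to van Ryzin and Mahajan (1999); see also Gaur and Honhon (2006). Under stockout-based substitution, Mahajan and van Ryzin (2001) show that profit need not be quasi-concave, and Honhon et al. (2010) solve a model with fixed proportions of customer types. Liang et al. (2021), Mouchtaki et al. (2026) and Zhang et al. (2025) prove additive bounds. The last of these obtains a gap of $O(\sqrt{nT})$ for $n$ products and $T$ customers under general choice. Such a gap can exceed the optimal profit when products sell only a few units each. We know of no earlier multiplicative guarantee for profit under general substitutable choice.

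**Related work on revenue maximization.** Multiplicative guarantees for the capacitated variant include those of Goyal et al. (2016), Aouad et al. (2018, 2019), Sun et al. (2025), and Sun and Udwani (2026). The closest work is Feldman, Huang and Zhang (2026). They obtain $0.486\alpha$ for deterministic or Poisson arrivals and $0.4328\alpha$ for IFR arrivals from a cardinality-constrained oracle. We adopt their choice model, their type-specific show-all policies, their idea of comparing IFR with geometric demand, and a coupling that they credit to Fu et al. (2026). Their tightness results concern the fluid relaxation, whereas ours concern the stochastic optimum.

**Table 1.** Fraction of the optimal adaptive profit guaranteed when $\alpha=1$ (rounded).

| Largest cost ratio $\kappa$ | 0.05 | 0.10 | 0.25 | 0.50 | 0.75 |
|---|---|---|---|---|---|
| Poisson (optimal black-box factor) | 0.840 | 0.772 | 0.628 | 0.441 | 0.258 |
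| Log-concave (optimal black-box factor) | 0.776 | 0.684 | 0.500 | 0.293 | 0.134 |
| IFR | 0.739 | 0.622 | 0.400 | 0.195 | 0.077 |

### 1.1. Contributions

**A static-to-dynamic reduction for profit.** Under substitutable choice and IFR arrivals, the profit problem reduces to its own one-customer case. The loss depends only on $\kappa$, and the benchmark may control assortments adaptively (Theorems 1 and 2).

**Exact black-box thresholds.** For Poisson arrivals, and for the log-concave class, improving our factor by any constant requires $\exp(\Omega(n^{1/3}))$ queries. With equal cost ratios, the same is true for every mixed Poisson family (Theorem 3). The hard instances are substitutable but are not random utility models, so better guarantees remain possible for particular choice models.

**Personalization and capacity.** The guarantees extend to i.i.d. customer types, given an oracle for the corresponding static problem. Under IFR arrivals, adding a capacity constraint costs a constant factor and needs no stronger oracle (Theorem 4).

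## 2. Problem Formulation and Main Results

### 2.1. Preliminaries

**Products and customer choice.** Let $\mathcal N=\{1,\dots,n\}$. A customer offered $S\subseteq\mathcal N$ buys $i\in S$ with probability $\pi(i,S)$ and otherwise buys nothing. We set $\pi(i,S)=0$ for $i\notin S$. Given the offered assortments, customers choose independently. The following assumption is in force throughout, and every random utility model satisfies it.

**Assumption 1 (Substitutability).** *If $i\in A\subseteq S$, then $\pi(i,A)\ge\pi(i,S)$.*

**Prices and costs.** A unit of product $i$ costs $w_i$ and sells for $r_i$, where $0<w_i<r_i$. Write
$$\kappa_i=w_i/r_i,\qquad \varepsilon_i=1-\kappa_i,\qquad \kappa=\max_i\kappa_i.$$
A salvage value below $w_i$ is handled by subtracting it from both $w_i$ and $r_i$. Thus $\varepsilon_i$ is the usual critical fractile.

**Customer arrivals.** The number $T$ of customers has finite mean and is independent of their choices. The seller knows only its distribution. Let $h_t=\Pr(T=t)$ and $s_t=\Pr(T\ge t)$.

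We call $T$ *IFR* if $h_t/s_t$ is nondecreasing where $s_t>0$. We call it *log-concave* if its support is an interval and $h_t^2\ge h_{t-1}h_{t+1}$. Log-concave distributions are IFR. They include the deterministic, Poisson, binomial, uniform and geometric distributions.

We run each policy on an infinite sequence of customers and count the sales to the first $T$. Customer $t$ is offered $S_t$, and $c_{it}$ is the inventory of product $i$ just before she arrives.

**Single-product quantities.** Let $X_q$ be binomial with $T$ trials and success probability $q$. The newsvendor profit at unit price and cost $\kappa$ is
$$g_\kappa(q)=\max_{c\in\mathbb Z_+}\{\mathbb E\min(c,X_q)-\kappa c\}=\sum_{j\ge1}\big(\Pr(X_q\ge j)-\kappa\big)^+.$$
If $\Pr(T\ge1)>\kappa$, the *break-even probability* is the unique $p\in(0,1)$ with $\Pr(X_p\ge1)=\kappa$. In that case define
$$\Gamma(T,\kappa)=\inf_{p<q\le1}\frac{g_\kappa(q)}{\kappa\,(q/p-1)}.$$

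### 2.2. Show-All Inventory Selection

**Problem formulation.** The seller orders $\boldsymbol c\in\mathbb Z_+^n$ and offers every in-stock product to every customer. Let $\Pi(\boldsymbol c)$ be the expected revenue minus $\sum_iw_ic_i$, and let $\mathrm{OPT}_{\rm SA}=\max_{\boldsymbol c}\Pi(\boldsymbol c)$. Let $\mathrm{OPT}_{\rm AD}\ge\mathrm{OPT}_{\rm SA}$ be the optimal profit when the seller may also offer any history-dependent subset of the in-stock products.

**Computational assumption.** For any $\boldsymbol\rho,\boldsymbol f\ge0$, an oracle returns an $\alpha$-approximate solution of
$$\max_{S\subseteq\mathcal N}\ \sum_{i\in S}\big(\rho_i\,\pi(i,S)-f_i\big).\tag{FC}$$
This is the profit problem with $T=1$, so an assumption of this kind is necessary. Under multinomial logit (MNL) choice, $\alpha$ can be arbitrarily close to one (Appendix D).

**Log-concave and Poisson arrivals.** Let $\nu>0$ solve $(1+\nu)e^{-\nu}=1-\kappa$, and define
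$$\gamma_{\rm P}(\kappa)=\frac{1-\kappa}{\kappa}\,\ln\!\Big(\frac1{1-\kappa}\Big)\cdot\frac{\nu}{(1+\nu)\ln(1+\nu)}.$$

**Theorem 1 (Log-concave and Poisson arrivals).** *With one oracle call and at most $n$ evaluations of $\pi$, one can compute an inventory $\hat{\boldsymbol c}$ such that:*

1. *if $T$ is log-concave, then $\Pi(\hat{\boldsymbol c})\ge\alpha(1-\sqrt\kappa)\,\mathrm{OPT}_{\rm AD}$;*
2. *if $T$ is Poisson, then $\Pi(\hat{\boldsymbol c})\ge\alpha\,\gamma_{\rm P}(\kappa)\,\mathrm{OPT}_{\rm AD}$.*

**Theorem 2 (IFR and general arrivals).** *With the same number of queries, one can compute $\hat{\boldsymbol c}$ such that:*

1. *if $T$ is IFR, then $\Pi(\hat{\boldsymbol c})\ge\alpha\,\frac{1-\sqrt\kappa}{1+\kappa}\,\mathrm{OPT}_{\rm AD}$;*
2. *if $\kappa_i=\kappa$ for all $i$ and $\Pr(T\ge1)>\kappa$, then $\Pi(\hat{\boldsymbol c})\ge\alpha\,\Gamma(T,\kappa)\,\mathrm{OPT}_{\rm AD}$. Here $\Gamma(T,\kappa)\ge1-\sqrt\kappa$ whenever $T$ is IFR.*

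**Optimality.** A *black-box algorithm* knows the prices, the costs and the distribution of $T$. It learns about the choice model only through queries, each of which is an evaluation of $\pi$ or a call to the oracle for (FC). It may be randomized, and its running time is unrestricted.

Let $\Theta\ge0$ have finite mean and satisfy $\Pr(\Theta>0)>\kappa$. Given $\Theta$, let $T_\tau$ be Poisson with mean $\tau\Theta$. Then the law of $X_q$ depends only on $\tau q$. Hence $\Gamma(T_\tau,\kappa)$ is nonincreasing in $\tau$, and we denote its limit by $\Gamma_\Theta(\kappa)$.

**Theorem 3 (Black-box lower bound).** *Fix $\kappa\in(0,1)$, $\alpha\in(0,1]$, $\delta>0$ and $\Theta$ as above. There is a constant $a>0$ such that the following holds for infinitely many $n$, with $r_i=1$, $w_i=\kappa$ and $T=T_\tau$ for some $\tau=O(n)$.*

*For every black-box algorithm making at most $\exp(an^{1/3})$ queries, there are a substitutable choice model with $\mathrm{OPT}_{\rm SA}>0$ and an $\alpha$-approximate oracle on which its expected profit is at most $(\alpha\Gamma_\Theta(\kappa)+\delta)\,\mathrm{OPT}_{\rm SA}$.*

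*Moreover, $\Gamma_\Theta(\kappa)=\gamma_{\rm P}(\kappa)$ if $\Theta=1$, and $\Gamma_\Theta(\kappa)=1-\sqrt\kappa$ if $\Theta$ is exponential, in which case $T$ is geometric.*

Thus both parts of Theorem 1 are optimal, and Theorem 2(2) is optimal for every mixed Poisson family.

Some restriction on $T$ is needed for a guarantee that depends only on $\kappa$. For $\kappa'\in(\kappa,1)$, let $\Theta$ be exponential with probability $\kappa/\kappa'$ and zero otherwise. All profits are then $\kappa/\kappa'$ times those of the geometric instance with cost $\kappa'$. Hence $\Gamma_\Theta(\kappa)=1-\sqrt{\kappa'}$, which can be arbitrarily small.

### 2.3. Personalization and Capacity

With personalization, customers have observable i.i.d. types $k\in[K]$, independent of $T$. Type $k$ has probability $\lambda_k$ and a substitutable choice model $\pi^k$. The benchmark $\mathrm{OPT}_{\rm AD}$ may now use the type of the current customer.

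A *configuration* $\boldsymbol A=(A_1,\dots,A_K)$ has catalog $I_{\boldsymbol A}=\bigcup_kA_k$ and purchase probabilities $\pi(i,\boldsymbol A)=\sum_k\lambda_k\pi^k(i,A_k)$. The oracle now returns an $\alpha$-approximate maximizer of
$$\sum_{i\in I_{\boldsymbol A}}\big(\rho_i\pi(i,\boldsymbol A)-f_i\big).$$
A *type-specific show-all policy* fixes $\boldsymbol A$ and offers type $k$ the in-stock part of $A_k$. The case $K=1$ is the setting of Section 2.2.

**Theorem 4 (Personalization and capacity).** *Given this oracle:*

1. *Theorems 1 and 2 hold with personalization, and are attained by type-specific show-all policies.*
2. *Suppose that $T$ is IFR and that both the algorithm and the benchmark must satisfy $\sum_ic_i\le B$ for an integer $B\ge1$. One can compute a feasible inventory and a type-specific show-all policy that earn at least $\alpha(1-\kappa)/11$ times the optimal adaptive profit.*

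By Theorem 3, the order $\alpha(1-\kappa)$ in the second part is best possible for black-box algorithms. We have not optimized the constant. Without ordering costs, the constants of Feldman, Huang and Zhang (2026) are better.

## 3. Proof of Theorem 1

The proof has three steps. The lemmas are proved in Appendix A.

**Step 1: A static upper bound (Section 3.1).** We convert ordering costs into charges per period, and bound every adaptive policy by an instance of (FC).

**Step 2: Constructing the inventory (Section 3.2).** We order newsvendor quantities for the oracle's assortment. Each newsvendor profit is bounded below by an affine function that vanishes at the break-even probability.

**Step 3: Combining different cost ratios (Section 3.3).** Different products weight the periods differently. We show that the product with the largest cost ratio determines the loss in every period.

### 3.1. Step 1: A static upper bound

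Fix an inventory and an adaptive policy, and let $\Pi_i$ be the expected profit from product $i$. If $\Pr(T\ge1)\le\kappa_i$, no unit of $i$ sells with probability above $\kappa_i$, so $\Pi_i\le0$. Let $\mathcal N^+$ consist of the other products. We may assume that it is nonempty.

For $i\in\mathcal N^+$, let $p_i$ be its break-even probability, and set
$$\omega_{it}=\sum_{j\ge0}h_{t+j}(1-p_i)^j\quad(t\ge0),\qquad \Omega_i=\sum_{t\ge1}\omega_{it}.$$

**Lemma 1 (Profit identity).** *For any distribution of $T$ and any $i\in\mathcal N^+$, we have $\omega_{i0}=\varepsilon_i$ and $\Omega_i=\kappa_i/p_i$. Under every policy,*
$$\Pi_i=r_i\sum_{t\ge1}\omega_{it}\,\mathbb E\big[\pi(i,S_t)-p_i\,c_{it}\big].$$

An offered product has $c_{it}\ge1$, so the second term acts as a fixed cost. For weights $\gamma_i>0$ and a nonempty set $R\subseteq\mathcal N^+$, define
$$\Phi_R=\max_{S\subseteq R}\sum_{i\in S}\gamma_iw_i\Big(\frac{\pi(i,S)}{p_i}-1\Big),\qquad M_R=\sum_{t\ge1}\max_{i\in R}\frac{\omega_{it}}{\gamma_i\Omega_i}.$$
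We omit the subscript when $R=\mathcal N^+$.

**Lemma 2 (Static upper bound).** *Every adaptive policy satisfies $\sum_{i\in R}\Pi_i\le M_R\Phi_R$. In particular, $\mathrm{OPT}_{\rm AD}\le M\Phi$.*

### 3.2. Step 2: Constructing the inventory

**The algorithm.** Call the oracle with $f_i=\gamma_iw_i$ and $\rho_i=f_i/p_i$ on $\mathcal N^+$, and with $\rho_i=f_i=0$ elsewhere. Delete the products outside $\mathcal N^+$ from its answer. By substitutability, the remaining set $\hat S$ has value at least $\alpha\Phi$. For $i\in\hat S$, order
$$\hat c_i=\big|\{j\ge1:\Pr(X_{\pi(i,\hat S)}\ge j)>\kappa_i\}\big|.$$
Order nothing else.

**An expected-profit lower bound.** The first half of the next lemma is the coupling used by Fu et al. (2026) and by Feldman, Huang and Zhang (2026).

**Lemma 3.** *If the conditional purchase probability of product $i$ is at least $q$ whenever $i$ is in stock, then its expected sales are at least $\mathbb E\min(c_i,X_q)$. If that probability is always at most $q$, its expected sales are at most $\mathbb E\min(c_i,X_q)$.*

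Under $\hat{\boldsymbol c}$, every offered assortment is a subset of $\hat S$. Suppose that $\gamma_i\le\Gamma(T,\kappa_i)$ for all $i\in\mathcal N^+$. Then Lemmas 2 and 3 give
$$\Pi(\hat{\boldsymbol c})\ \ge\ \sum_{i\in\hat S}r_i\,g_{\kappa_i}\big(\pi(i,\hat S)\big)\ \ge\ \sum_{i\in\hat S}\gamma_iw_i\Big(\frac{\pi(i,\hat S)}{p_i}-1\Big)\ \ge\ \alpha\Phi\ \ge\ \frac{\alpha}{M}\,\mathrm{OPT}_{\rm AD}.\tag{1}$$
The second inequality uses the definition of $\Gamma$ when $\pi(i,\hat S)>p_i$, and $g_{\kappa_i}\ge0$ otherwise.

**Two scalar bounds.** The next two lemmas supply valid weights. Both assume $\Pr(T\ge1)>\kappa$.

**Lemma 4.** *If $T$ is IFR, then $\Gamma(T,\kappa)\ge1-\sqrt\kappa$. Equality holds for geometric $T$ with sufficiently large mean.*

**Lemma 5.** *If $T$ is Poisson, then $\Gamma(T,\kappa)\ge\gamma_{\rm P}(\kappa)$. Equality holds when $\mathbb E T\ge\nu$. The function $\gamma_{\rm P}$ is decreasing.*

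### 3.3. Step 3: Combining different cost ratios

**Lemma 6.** *If $T$ is log-concave and $\gamma_i=1-\sqrt{\kappa_i}$, then $M\le1/(1-\sqrt\kappa)$. If $T$ is Poisson and $\gamma_i=\gamma_{\rm P}(\kappa_i)$, then $M\le1/\gamma_{\rm P}(\kappa)$.*

**Completing the approximation guarantee.** Lemmas 4 and 5 show that these weights are valid in (1). Lemma 6 then proves Theorem 1. ∎

**Computational complexity.** Besides its queries, the algorithm solves $O(n)$ monotone scalar equations and computes at most $n$ quantiles. We state the guarantees in exact arithmetic.

Suppose instead that the data and the values of $\pi$ are rationals of polynomial length, and that $T$ is given by a finite list $h_0,h_1,\dots$. If $\Phi>0$, some product has $\pi(i,\{i\})>p_i$. One unit of that product then earns a positive rational profit of polynomial length. Polynomially many bits of $p_i$ and $\gamma_i$ therefore preserve the guarantee up to any fixed factor $1-\delta$.

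## 4. Proof of Theorem 2

Steps 1 and 2 are unchanged. For IFR arrivals, the maximum in the definition of $M$ may be attained by different products in different periods. The following lemma, proved in Appendix B, bounds the resulting loss.

**Lemma 7.** *If $T$ is IFR and $\gamma_i=1-\sqrt{\kappa_i}$, then $M\le(1+\kappa)/(1-\sqrt\kappa)$.*

Together with (1) and Lemma 4, this proves the first part.

For the second part, take $\gamma_i=\Gamma(T,\kappa)$, which we may assume is positive. All products have the same $\omega_{it}$, so $M=1/\Gamma(T,\kappa)$ and (1) applies. A common weight only rescales (FC), so the algorithm need not compute it. The last assertion is Lemma 4. ∎

## 5. Proof of Theorem 3

We use a hidden-set argument, in the style of Svitkina and Fleischer (2011). The lemmas are proved in Appendix C.

**Step 1: The instances (Section 5.1).** Every product sells at its break-even rate, and certain assortments attract extra demand. Within a hidden set, the extra demand passes to the surviving products after stockouts. Within a *decoy*, it does not.

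**Step 2: Hiding the set (Section 5.2).** The decoys are numerous enough to answer almost every static query.

**Step 3: Comparing profits (Section 5.3).** The decoys overlap so little that an inventory can benefit from essentially only one of them.

### 5.1. Step 1: The instances

It suffices to prove the bound $\alpha\Gamma_\Theta(\kappa)+O(\delta)$ for $\delta<1/2$. Let $\mu_0$ solve $\mathbb E e^{-\mu_0\Theta}=1-\kappa$. For a constant $\mu>\mu_0$, take $\tau=\mu n$ and $q=1/n$. The break-even probability is $p=\mu_0/\tau$. The quantities
$$\theta=p/q<1,\qquad G=g_\kappa(q),\qquad \Lambda=\kappa(q/p-1)$$
do not depend on $n$, and $G\le\Lambda$ by Lemma 1. Choose $\mu$ so that $G/\Lambda\le\Gamma_\Theta(\kappa)+\delta$.

Fix a constant $H$ with $\mathbb E T\le\delta\kappa Hn$, and an integer $L\ge\max\{3,2e^{2H}\}$. For an integer $m\to\infty$, set
$$m'=\lceil(\alpha+\delta)m\rceil,\qquad \ell=Lm,\qquad n=\ell^3,\qquad d=\lceil7\ell/\log_2\ell\rceil=o(m).$$
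For a vector $u$ and a set $Z$, write $u(Z)=\sum_{i\in Z}u_i$.

**Lemma 8 (Decoys).** *For large $m$, there is a family $\mathcal D$ of $m'$-subsets of $\mathcal N$ such that:*

1. *distinct members share at most $d$ products;*
2. *for every $u\in\mathbb R^n$, at most a $2^{-2\ell}$ fraction of all $m'$-subsets $Z$ satisfy $u(Z)>\max_{D\in\mathcal D}u(D)$.*

Let $\xi_0(S)=1$ if $|S|\le d$ or $S$ is contained in a member of $\mathcal D$, and let $\xi_0(S)=0$ otherwise. For an $\ell$-subset $P$, let
$$\xi_P(S)=\max\big\{\xi_0(S),\ \mathbf 1\{S\subseteq P\}\min(1,m/|S|)\big\}.$$
The *null model* and the *planted model* are given by
$$\pi(i,S)=p+(q-p)\,\xi(S)\qquad(i\in S),$$
with $\xi=\xi_0$ and $\xi=\xi_P$, respectively. These probabilities sum to at most $nq=1$. Both functions $\xi$ are nonincreasing in $S$, so both models are substitutable. We draw $P$ uniformly at random.

### 5.2. Step 2: Hiding the set

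Fix an exact oracle for the null model. The planted oracle returns the null oracle's answer whenever that answer is $\alpha$-approximate in the planted model. Otherwise it returns an optimal assortment.

**Lemma 9.** *Any fixed query receives the same answer in the two models with probability $1-e^{-\Omega(m)}$ over $P$, uniformly in the query.*

### 5.3. Step 3: Comparing profits

Let $\Pi^P$ denote profit in the planted model.

**Lemma 10.** *For every $P$,*
$$(1-\delta-o(1))\,m\Lambda\ \le\ \max_{\boldsymbol c}\Pi^P(\boldsymbol c)\ \le\ 2m\Lambda.$$
*Uniformly over inventories $\boldsymbol c$ chosen independently of $P$,*
$$\mathbb E_P\big[\Pi^P(\boldsymbol c)^+\big]\le m\big((\alpha+\delta)G+3\delta\Lambda+o(1)\big).$$

**Completing the lower bound.** Fix the algorithm's random bits. Its queries and its output on the null model do not depend on $P$. Since $m=n^{1/3}/L$, Lemma 9 and a union bound show that, for a sufficiently small constant $a$, it has the same output on the planted model with probability $1-o(1)$. On the remaining event it earns at most $2m\Lambda$.

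Average over the random bits and apply Lemma 10. For some $P$, the algorithm's expected profit divided by $\mathrm{OPT}_{\rm SA}$ is at most
$$\frac{(\alpha+\delta)G/\Lambda+3\delta}{1-\delta}+o(1)\le\alpha\Gamma_\Theta(\kappa)+O(\delta).$$
The two stated values of $\Gamma_\Theta$ are the equality cases of Lemmas 4 and 5. ∎

**Deterministic arrivals.** The argument also applies to $T=\lceil\nu n\rceil$, because $\theta$, $G$ and $\Lambda$ then converge to their Poisson values. The best black-box factor for deterministic arrivals therefore lies between $\alpha(1-\sqrt\kappa)$ and $\alpha\gamma_{\rm P}(\kappa)$. We do not determine it exactly.

## 6. Proof of Theorem 4

**Personalization.** Condition on the history before customer $t$ and on the policy's random bits. The policy then specifies an assortment for each possible type. This is a configuration $\boldsymbol A_t$ whose catalog is in stock, and product $i$ is bought with conditional probability $\pi(i,\boldsymbol A_t)$.

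Deleting products from every assortment of a configuration cannot lower this probability for the products that remain. Lemmas 1–3 use only these two facts, so they hold with configurations in place of assortments. Lemmas 4–7 do not involve the choice model. This proves the first part.

**Capacity.** We write the argument for assortments; it is identical for configurations. Let $\mathrm{OPT}^B$ be the constrained adaptive optimum, and put $x=\alpha(1-\kappa)/8$.

For $\eta>0$, keep the products with $r_i-w_i\ge2\eta$ and raise their costs to $w_i+\eta$. Their cost ratios are then at most $\kappa'=(1+\kappa)/2$. Run the algorithm of Theorem 2(1) on these products. Its factor is at least
$$\alpha\,\frac{1-\sqrt{\kappa'}}{1+\kappa'}\ge\frac{\alpha(1-\kappa')}{4}=x.$$

Consider the optimal constrained policy. It earns at most $2\eta$ per stocked unit of a discarded product. Raising the costs lowers its profit by $\eta$ per stocked unit of a kept product. Its profit from the kept products, at the raised costs, is thus at least $\mathrm{OPT}^B-2\eta B$. Lemma 2 bounds this profit even though the policy may offer other products. Hence, by (1), the algorithm's *certificate* at the true costs,
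$$\sum_{i\in\hat S}\ \sum_{j=1}^{\hat c_i}\big(r_i\Pr(X_{\pi(i,\hat S)}\ge j)-w_i\big),$$
is at least $x(\mathrm{OPT}^B-2\eta B)$.

Every term of this sum exceeds $\eta$, because $\hat c_i$ was computed at cost $w_i+\eta$. If more than $B$ units were ordered, lower the quantities until exactly $B$ remain. In either case we obtain a feasible inventory whose certificate is at least
$$\min\{\eta B,\ x(\mathrm{OPT}^B-2\eta B)\}.$$
By Lemma 3, its profit is at least its certificate. Since $x\le1/8$, the minimum is at least $\frac{\alpha(1-\kappa)}{11}\mathrm{OPT}^B$ whenever
$$\frac{8x}{11}\,\mathrm{OPT}^B\le\eta B\le\frac{8x}{10}\,\mathrm{OPT}^B.$$

It remains to find such an $\eta$. Let $U$ be the best profit from stocking a single unit. If $U\le0$, Lemma 2 gives $\mathrm{OPT}^B=0$. Otherwise $U\le\mathrm{OPT}^B\le Br_{\max}$, where $r_{\max}=\max_ir_i$. A geometric grid with ratio $1.1$ and $O(1+\log(Br_{\max}/U))$ points therefore contains a suitable $\eta$. We return the candidate with the largest certificate. ∎

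## References

Akchen, Y.-C., K. Çakıroğlu, F. Caro, J. Feldman (2026). Do you have my size in stock? Assortment and inventory optimization under the consider-fit-then-choose choice model. arXiv:2608.15172.

Aouad, A., R. Levi, D. Segev (2018). Greedy-like algorithms for dynamic assortment planning under multinomial logit preferences. *Operations Research* 66.

Aouad, A., R. Levi, D. Segev (2019). Approximation algorithms for dynamic assortment optimization models. *Mathematics of Operations Research* 44.

Feldman, J., Y. Huang, H. Zhang (2026). Inventory and assortment optimization under general choice: A unified approximation framework. arXiv:2611.05708.

Fu et al. (2026). Cited as described in Feldman, Huang and Zhang (2026).

Gaur, V., D. Honhon (2006). Assortment planning and inventory decisions under a locational choice model. *Management Science* 52.

Goyal, V., R. Levi, D. Segev (2016). Near-optimal algorithms for the assortment planning problem under dynamic substitution and stochastic demand. *Operations Research* 64.

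Haussler, D., E. Welzl (1987). ε-nets and simplex range queries. *Discrete & Computational Geometry* 2.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association* 58.

Honhon, D., V. Gaur, S. Seshadri (2010). Assortment planning and inventory decisions under stockout-based substitution. *Operations Research* 58.

Kunnumkal, S., P. Rusmevichientong, H. Topaloglu (2010). Assortment optimization under the multinomial logit model with product costs. Technical report.

Lewis, T., J. W. Thompson (1981). Dispersive distributions, and the connection between dispersivity and strong unimodality. *Journal of Applied Probability* 18.

Liang et al. (2021) and Mouchtaki et al. (2026). Cited as described in Sun, Udwani and Shen (2025).

Mahajan, S., G. van Ryzin (2001). Stocking retail assortments under dynamic consumer substitution. *Operations Research* 49.

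Sun, S., R. Udwani (2026). Dynamic assortment optimization under arbitrary demand distributions: The uniform price setting. arXiv:2611.18421.

Sun, S., R. Udwani, Z.-J. M. Shen (2025). A unified algorithmic framework for dynamic assortment optimization under MNL choice. arXiv:2404.03604.

Svitkina, Z., L. Fleischer (2011). Submodular approximation: Sampling-based algorithms and lower bounds. *SIAM Journal on Computing* 40.

van Ryzin, G., S. Mahajan (1999). On the relationship between inventory costs and variety benefits in retail assortments. *Management Science* 45.

Zhang, J., W. Ma, H. Topaloglu (2025). Leveraging the degree of dynamic substitution in assortment and inventory planning. *Operations Research*, doi:10.1287/opre.2023.0181.

# Electronic Companion

## Appendix A. Proofs from Section 3

### A.1. Proof of Lemma 1

Drop the index $i$. We have $\omega_0=\mathbb E(1-p)^T=\Pr(X_p=0)=1-\kappa$, and
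$$\Omega=\mathbb E\sum_{t=1}^T(1-p)^{T-t}=\frac{1-\mathbb E(1-p)^T}{p}=\frac\kappa p.$$

Let $x_t$ be the expected inventory after $t$ customers. Then $x_0=c$, $x_{t-1}=\mathbb E c_{it}$ and $x_{t-1}-x_t=\mathbb E\,\pi(i,S_t)$. Since $T$ is independent of the sales process, expected sales equal $x_0-\sum_{t\ge0}h_tx_t$. Substituting $h_t=\omega_t-(1-p)\omega_{t+1}$ gives
$$\frac{\Pi_i}{r}=\omega_0x_0-\sum_{t\ge0}\big(\omega_t-(1-p)\omega_{t+1}\big)x_t=\sum_{t\ge1}\omega_t\,(x_{t-1}-x_t-p\,x_{t-1}).$$
All series converge absolutely. ∎

### A.2. Proof of Lemma 2

An offered product has $c_{it}\ge1$, and any other product has $\pi(i,S_t)=0$. Also $r_ip_i=w_i/\Omega_i$. Lemma 1 therefore gives
$$\Pi_i\le\sum_{t\ge1}\frac{\omega_{it}}{\gamma_i\Omega_i}\ \mathbb E\Big[\gamma_iw_i\Big(\frac{\pi(i,S_t)}{p_i}-1\Big)^{+}\Big].$$
Let $S_t'=\{i\in R:\pi(i,S_t)>p_i\}\subseteq S_t$. By substitutability, $\pi(i,S'_t)\ge\pi(i,S_t)$ for $i\in S'_t$. The bracketed terms thus sum over $i\in R$ to at most the value of $S_t'$, which is at most $\Phi_R$. Bound each coefficient by its maximum over $R$ and sum over $t$. ∎

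### A.3. Proof of Lemma 3

Take independent uniform variables $U_t$ on $[0,1]$. Let customer $t$ buy $i$ exactly when $U_t$ is at most her conditional probability of doing so. Otherwise, draw her choice from the conditional distribution of the remaining options.

Let $X=|\{t\le T:U_t\le q\}|$, which has the law of $X_q$. Under the first hypothesis, every customer counted by $X$ buys $i$ unless it is sold out, so sales are at least $\min(c_i,X)$. Under the second, only these customers can buy $i$, so sales are at most $\min(c_i,X)$. ∎

### A.4. Proof of Lemma 4

Fix $q\in(p,1]$. Write $b=\sqrt\kappa$, $\varepsilon=1-\kappa$, $a_j=\Pr(X_q\ge j)$ and $V=\kappa q/p$. We must show that $g_\kappa(q)\ge(1-b)(V-\kappa)$.

**Thinning preserves IFR.** This fact is standard, and we include a proof. We claim that $a_{j+1}/a_j$ is nonincreasing while $a_j>0$. The case $q=1$ is the hypothesis, so let $q<1$.

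Let $N_j$ be the index of the $j$th success in independent Bernoulli($q$) trials, with $N_0=0$. Then $a_j=\Pr(T\ge N_j)$ and
$$a_{j+1}/a_j=\mathbb E[\varphi(N_j)\mid T\ge N_j],\qquad\text{where }\varphi(t)=\mathbb E[s_{t+N_1}]/s_t.$$
The function $\varphi$ is nonincreasing because $T$ is IFR. For $j\ge1$, the conditional law of $N_j$ has mass proportional to $s_t\binom{t-1}{j-1}(1-q)^t$. Passing from $j$ to $j+1$ multiplies this mass by a constant times $(t-j)^+$, which is nondecreasing in $t$. These laws are therefore stochastically increasing in $j$, starting from the point mass at zero. This proves the claim.

In particular, since $a_0=1$, the sequence $a_j^{1/j}$ is nonincreasing.

**Comparison with a geometric distribution.** Since $a_1>\kappa$, the index $c=\max\{j:a_j\ge\kappa\}$ is at least one. Set
$$x=\max\{\kappa^{1/c},\ a_{c+1}^{1/(c+1)}\}.$$
Then $\kappa^{1/c}\le x\le\kappa^{1/(c+1)}$ and $a_{c+1}^{1/(c+1)}\le x\le a_c^{1/c}$. Hence $a_j\ge x^j$ for $j\le c$, and $a_j\le x^j$ for $j>c$.

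Put $z=1-p/q$ and $W=\varepsilon x/(1-x)$. Retaining each success of $X_q$ with probability $p/q$ gives $X_p$. Thus $\kappa=(p/q)\sum_{j\ge1}a_jz^{j-1}$, that is, $\sum_{j\ge1}a_jz^{j-1}=V$. The sign pattern of $a_j-x^j$ now gives
$$\sum_{j=1}^c(a_j-x^j)\ \ge\ \sum_{j\ge1}(a_j-x^j)z^{j-1}=V-\frac{x}{1-xz}=\frac{\varepsilon V(V-W)}{\varepsilon V+\kappa W}.$$
The left side is nonnegative. When $V\ge W$, the right side is at least $\varepsilon(V-W)$. Since $\varepsilon\ge1-b$, we obtain in all cases
$$\sum_{j=1}^c(a_j-x^j)\ge(1-b)(V-W).\tag{2}$$

**The geometric case.** We claim that for $\kappa^{1/c}\le x\le\kappa^{1/(c+1)}$,
$$\sum_{j=1}^c(x^j-\kappa)\ge(1-b)(W-\kappa).\tag{3}$$
Regard both sides as functions of $x/(1-x)$. The right side is affine. The left side has derivative $1-(c+1)x^c+cx^{c+1}$, which decreases in $x$, so it is concave. It therefore suffices to check $x=\kappa^{1/k}$ for $k\in\{c,c+1\}$.

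At such a point, the left side is $\sum_{j=1}^{k-1}(x^j-\kappa)$, and $W-\kappa=\sum_{j=1}^{k-1}x^j$. Inequality (3) becomes
$$\sum_{j=1}^{k-1}x^j\ge(k-1)b=(k-1)x^{k/2},$$
which is the arithmetic–geometric mean inequality. Adding (2) and (3) proves the bound.

For geometric $T$ with large mean, we can choose $q$ with $a_j=b^j$. Then $V=W=b+\kappa$ and $g_\kappa(q)=b-\kappa=(1-b)(V-\kappa)$, so equality holds. ∎

### A.5. Proof of Lemma 5

Write $\varepsilon=1-\kappa$. Let $Y_\mu$ be Poisson with mean $\mu$, and let $g(\mu)=\sum_{j\ge1}(\Pr(Y_\mu\ge j)-\kappa)^+$. The gamma distribution with shape $c$ has density $\phi_c(\mu)=\Pr(Y_\mu=c-1)$ and log-concave survival function $\bar F_c(\mu)=\Pr(Y_\mu\le c-1)$.

Define $\mu_c$ by $\bar F_{c+1}(\mu_c)=\varepsilon$, so that $\mu_0=\ln(1/\varepsilon)$ and $\mu_1=\nu$. On $[\mu_{c-1},\mu_c]$ we have $g'=\bar F_c$. This derivative decreases from $\varepsilon$ to $\varepsilon-\phi_{c+1}(\mu_c)$.

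We bound $\phi_{c+1}(\mu_c)$ using the dispersive property of log-concave densities (Lewis and Thompson 1981). Define $I$ on $(0,1]$ by $I(\bar F_2(x))=\phi_2(x)$. Its derivative at $\bar F_2(x)$ is $1-1/x$ for $x>0$, so $I$ is concave. Let $Z$ be gamma with shape $c-1$, and let $Z=0$ if $c=1$. Jensen's inequality gives
$$\phi_{c+1}(\mu_c)=\mathbb E\,I\big(\bar F_2(\mu_c-Z)\big)\le I\big(\bar F_{c+1}(\mu_c)\big)=I(\varepsilon)=\frac{\varepsilon\nu}{1+\nu}.$$

On each interval, therefore, $g'$ is log-concave, starts at $\varepsilon$, and ends at $\varepsilon/(1+\nu)$ or above. Its average over the interval is at least
$$A(\kappa)=\varepsilon\int_0^1(1+\nu)^{-y}\,dy=\frac{\varepsilon\nu}{(1+\nu)\ln(1+\nu)},\tag{4}$$
with equality for $c=1$. Since $g(\mu_0)=0$ and $g$ is concave on each interval, $g(\mu)\ge A(\kappa)(\mu-\mu_0)$ for all $\mu\ge\mu_0$. Equality holds at $\mu=\nu$.

The first two claims follow from $q/p=\mu/\mu_0$ and $\gamma_{\rm P}(\kappa)=A(\kappa)\mu_0/\kappa$. Finally, $\gamma_{\rm P}(\kappa)$ is the product of $\mu_0/(e^{\mu_0}-1)$ and the integral in (4). Both decrease in $\kappa$. ∎

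### A.6. Proof of Lemma 6

We use the following fact about nonnegative summable sequences:
$$u_jv_l\ge u_lv_j\ \text{ for all } j<l\quad\Longrightarrow\quad \frac{\sum_ju_jz^j}{\sum_jv_jz^j}\ \text{ is nonincreasing on }(0,1).\tag{5}$$
Indeed, for $z<y$, the difference of the cross products is $\sum_{j<l}(u_jv_l-u_lv_j)(z^jy^l-z^ly^j)\ge0$.

As $\kappa_i$ increases, $p_i$ increases, so $\omega_{it}$ and $\Omega_i$ do not increase. Write
$$\frac{\omega_{it}}{\gamma_i\Omega_i}=\frac{\omega_{it}}{\omega_{i0}}\cdot\frac{\varepsilon_i}{\gamma_i\Omega_i}.$$
Log-concavity gives $h_{t+j}h_l\ge h_{t+l}h_j$ for $j<l$. By (5) with $z=1-p_i$, the first factor is nondecreasing in $\kappa_i$.

The second factor is also nondecreasing in $\kappa_i$. For $\gamma_i=1-\sqrt{\kappa_i}$, it equals $(1+\sqrt{\kappa_i})/\Omega_i$. For Poisson arrivals and $\gamma_i=\gamma_{\rm P}(\kappa_i)$, it equals $\varepsilon_i/(A(\kappa_i)\,\mathbb E T)$, which is nondecreasing by (4).

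Hence a product $i^*$ with the largest cost ratio in $\mathcal N^+$ attains the maximum for every $t$, and $M=1/\gamma_{i^*}$. Both weight functions are decreasing and $\kappa_{i^*}\le\kappa$, which proves the lemma. ∎

## Appendix B. Proof of Lemma 7

Index $\mathcal N^+$ so that $\varepsilon_1\le\varepsilon_2\le\cdots$. Then $\omega_{it}$ and $\Omega_i$ are nondecreasing in $i$.

With $z=1-p_i$, we have $\Omega_i=\sum_js_{j+1}z^j$ and $\varepsilon_i=\sum_jh_jz^j$. The IFR property gives $s_{j+1}h_l\ge s_{l+1}h_j$ for $j<l$. By (5), $\Omega_i/\varepsilon_i$ is nonincreasing in $i$. Equivalently, $\Omega_{i-1}/\Omega_i\ge\varepsilon_{i-1}/\varepsilon_i$.

Telescoping $\omega_{it}$ in $i$, and using that $\varepsilon_i\Omega_i$ is nondecreasing, gives
$$\max_i\frac{\omega_{it}}{\varepsilon_i\Omega_i}\le\frac{\omega_{1t}}{\varepsilon_1\Omega_1}+\sum_{i\ge2}\frac{\omega_{it}-\omega_{i-1,t}}{\varepsilon_i\Omega_i}.$$
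The sum of the right side over $t\ge1$ is
$$\frac1{\varepsilon_1}+\sum_{i\ge2}\frac1{\varepsilon_i}\Big(1-\frac{\Omega_{i-1}}{\Omega_i}\Big)\le\frac1{\varepsilon_1}+\sum_{i\ge2}\Big(\frac1{\varepsilon_{i-1}}-\frac1{\varepsilon_i}\Big)\le\frac2{\varepsilon_1}-1\le\frac{1+\kappa}{1-\kappa}.$$
Since $1/\gamma_i\le(1+\sqrt\kappa)/\varepsilon_i$, we conclude that $M\le(1+\sqrt\kappa)(1+\kappa)/(1-\kappa)=(1+\kappa)/(1-\sqrt\kappa)$. ∎

## Appendix C. Proofs from Section 5

### C.1. Proof of Lemma 8

Draw $2^{3\ell}$ independent uniform $m'$-subsets. Since $m'\le\ell$, two given draws share more than $d$ products with probability at most
$$\binom{m'}d\Big(\frac{m'}n\Big)^d\le\ell^{-d}\le2^{-7\ell}.$$
The first property therefore fails with probability at most $2^{-\ell}$.

The second is an $\varepsilon$-net property (Haussler and Welzl 1987). Consider the collections $\{Z:u(Z)>v\}$ with $(u,v)\in\mathbb R^{n+1}$. Each arises from a cell of an arrangement of at most $2^n$ hyperplanes, so there are at most $2^{(n+1)^2}$ of them. A collection containing more than a $2^{-2\ell}$ fraction of the $m'$-subsets is missed by all draws with probability at most $\exp(-2^\ell)$. With probability $1-o(1)$, every such collection therefore contains a draw. The collection with $v=\max_Du(D)$ contains none, which proves the second property. ∎

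### C.2. Proof of Lemma 9

**Evaluations.** The two models differ at $S$ only if $S\subseteq P$ and $|S|>d$. For a fixed $S$, this has probability at most $(\ell/n)^d\le2^{-\ell}$.

**Oracle calls.** Fix $\boldsymbol\rho,\boldsymbol f\ge0$, and let $V_0$ be the null optimum. Since $\xi_P\ge\xi_0$, the null answer has planted value at least $V_0$. It suffices to show that, with the stated probability, the planted optimum is at most $V_0/\alpha$.

Put $u_i=(\rho_iq-f_i)^+$ and $\beta_i=(\rho_ip-f_i)^+$. Since $f_i\ge0$, we have $\beta_i\le\theta u_i$. A set $S$ with $\xi_P(S)=\xi$ has planted value at most
$$\sum_{i\in S}\big(\xi u_i+(1-\xi)\beta_i\big).\tag{6}$$
Offering the support of $\beta$ shows that $V_0\ge\beta(\mathcal N)$. Offering the support of $u$ within a decoy shows that $V_0\ge\max_Du(D)$. If $V_0=0$, the singletons show that $u=0$, and there is nothing to prove. Assume $V_0>0$.

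Let $\bar\xi=\min\{1,1/(\alpha+\delta)\}$, and define the constant
$$\chi=\max\Big\{\bar\xi+(1-\bar\xi)\theta,\ \frac{1+\delta/2}{\alpha+\delta}\Big\}.$$
The second entry is less than $1/\alpha$. The first is at most $1$, and is less than $1$ when $\alpha=1$. Hence $\zeta=1/\alpha-\chi$ is positive.

Let $J=\{i:\beta_i>2V_0/(\delta m)\}$, so that $|J|\le\delta m/2$. We use two events.

- Every $m'$-subset $Z\subseteq P$ satisfies $u(Z)\le V_0$. By Lemma 8, this fails with probability at most $2^\ell\cdot2^{-2\ell}$.
- $\beta(P\setminus J)\le\zeta V_0$. To bound the failure probability, let $Y=\frac{\delta m}{2V_0}\beta(P\setminus J)$. This is a sum of terms in $[0,1]$ sampled without replacement, and $\mathbb E Y\le\delta m\ell/(2n)\le1$. Sampling with replacement can only increase the expectation of a convex function of the sum (Hoeffding 1963, Theorem 4). Thus $\mathbb E e^Y\le e^{e-1}$, and the event fails with probability at most $\exp(2-\zeta\delta m/2)$.

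Suppose both events hold. A set with $\xi_P(S)=\xi_0(S)$ has value at most $V_0$. Any other set satisfies $S\subseteq P$ and $\xi=\min(1,m/|S|)$. If $|S|\le m'$, then (6) is at most $u(S)\le V_0$.

If $|S|>m'$, then $\xi\le\bar\xi$. Set $x_i=\xi+(1-\xi)\theta\,\mathbf 1\{i\in J\}$ for $i\in S$. Then (6) is at most $\sum_{i\in S}x_iu_i+\zeta V_0$. Moreover,
$$0\le x_i\le\chi,\qquad\sum_{i\in S}x_i\le m+\delta m/2\le\chi m'.$$
Thus $x/\chi$ is a convex combination of indicator vectors of subsets of $P$ with at most $m'$ elements. It follows that (6) is at most $(\chi+\zeta)V_0=V_0/\alpha$. ∎

### C.3. Proof of Lemma 10

**Three observations.** First, all products share the weights $\hat\omega_t=p\,\omega_t/\kappa$, which sum to one over $t\ge1$. Lemma 1 gives
$$\Pi_i\le\Lambda\sum_{t\ge1}\hat\omega_t\,\mathbb E\big[\xi_P(S_t)\mathbf 1\{i\in S_t\}\big],\tag{7}$$
with equality when $c_i\le1$. We always have $\xi_P(S)|S|\le\max\{d,m,m'\}\le2m$. This proves the upper bound $2m\Lambda$.

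Second, late periods have little weight:
$$\sum_{t>Hn}\hat\omega_t=\frac1\kappa\,\mathbb E\sum_{Hn<t\le T}p(1-p)^{T-t}\le\frac{\Pr(T>Hn)}{\kappa}\le\delta.\tag{8}$$

Third, since $q=1/n$, we may let each customer draw a uniform label $i\in\mathcal N$ and buy that product with probability $\pi(i,S_t)/q$. Fix a set $Z$ of at least $\delta m$ stocked products. The number of labels in $Z$ that none of the first $\lfloor Hn\rfloor$ customers draws has mean at least $e^{-2H}|Z|$. Its variance is at most its mean, because the indicators are negatively correlated. By Chebyshev's inequality, with probability $1-O(1/m)$,
$$|S_t\cap Z|\ge e^{-2H}|Z|/2\qquad\text{for all }t\le Hn.\tag{9}$$

**Stocking the hidden set.** Order one unit of each product in $P$. By (9) with $Z=P$ and the choice of $L$, with probability $1-o(1)$ we have $|S_t|\ge m$ for all $t\le Hn$. On this event, $\xi_P(S_t)|S_t|\ge m$ in those periods. Equality in (7), together with (8), gives a profit of at least $(1-\delta-o(1))m\Lambda$.

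**An inventory independent of $P$.** Let $D_0$ be a decoy containing at least $\delta m$ stocked products, and let $D_0=\emptyset$ if there is none. Purchase probabilities never exceed $q$, so Lemma 3 gives $\Pi_i\le G$ for every $i$. Using this bound on $D_0$ and (7) elsewhere,
$$\Pi^P(\boldsymbol c)^+\le m'G+\Lambda\sum_{t\ge1}\hat\omega_t\,\mathbb E\big[\xi_P(S_t)\,|S_t\setminus D_0|\big].\tag{10}$$
For large $m$ we have $d<\delta m$. The quantity in brackets can then exceed $\delta m$ only if $|S_t|>\delta m$ and one of the following holds.

- *$S_t$ lies in a decoy other than $D_0$.* This is impossible if $D_0=\emptyset$. Otherwise it forces $|S_t\cap D_0|\le d=o(m)$. By (9), applied to the stocked products of $D_0$, this occurs at some $t\le Hn$ with probability $o(1)$.
- *$S_t\subseteq P$.* Run the null and planted processes with the same randomness. They agree up to and including the first time that the in-stock set is a subset of $P$ with more than $d$ elements. The null process is independent of $P$ and visits at most $n+1$ sets. The probability that this ever occurs is therefore at most $(n+1)2^{-\ell}$.

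After averaging over $P$, the bracket has expectation at most $\delta m+o(m)$ for $t\le Hn$. It is at most $2m$ for later $t$. By (8) and (10),
$$\mathbb E_P\big[\Pi^P(\boldsymbol c)^+\big]\le m\big((\alpha+\delta)G+3\delta\Lambda+o(1)\big).$$
∎

## Appendix D. An Oracle for MNL Choice

We use the parametric knapsack approach of Kunnumkal et al. (2010), and give the argument for completeness. Let $\pi(i,S)=v_i/(1+v(S))$, and fix $\delta\in(0,1)$.

Let $F$ be the best value of a singleton in (FC). Each product contributes at most $F$ to any assortment. If $F\le0$, return the empty set. Otherwise, put $\Delta=\delta F/n$ and
$$k_i(y)=\min\Big\{\Big\lceil\frac n\delta\Big\rceil,\ \Big\lfloor\frac1\Delta\Big(\frac{\rho_iv_i}{1+y}-f_i\Big)\Big\rfloor\Big\}.$$
Call $y\ge0$ a *candidate* if $\rho_iv_i/(1+y)-f_i=k\Delta$ for some product $i$ and some integer $1\le k\le\lceil n/\delta\rceil$. For each candidate, maximize $\sum_{i\in S}k_i(y)$ subject to $v(S)\le y$. Dynamic programming solves this knapsack problem in time polynomial in $n$ and $1/\delta$. The resulting set has value at least $\Delta\sum_{i\in S}k_i(y)$ in (FC).

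Let $S^*$ be optimal, and let $S'=\{i\in S^*:k_i(v(S^*))\ge1\}$. This set is nonempty because the optimum is at least $F>n\Delta$. The smallest candidate $y\ge v(S^*)$ satisfies $k_i(y)=k_i(v(S^*))$ for all $i\in S'$, and $S'$ is feasible for its knapsack problem. The best set found is therefore within $n\Delta=\delta F$ of the optimum, which gives $\alpha=1-\delta$. ∎
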